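# Why Finish a Losing Run? Minimax Rates for Matérn Objectives with an Ideal Early-Stopping Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The BO-BOS algorithm of Dai et al. (2019) tests during training whether a run will beat the best run so far, yet it sometimes continues a run that has failed this test. We ask how many such *losers* an optimizer has to finish. We take the test to be ideal: after $N_0$ of $N$ epochs it answers without error, and a stopped run reveals nothing else. For the unit ball of the Matérn-$\nu$ space on $[0,1]^d$, we determine the minimax simple regret of $T$ runs with $m$ finished losers, up to constants, for all $\nu$, $d$, $m\le T$ and noise levels. Without noise, it is $T^{-\nu/d}$ for $\nu<2$ and $(m+1)^{-(\nu-2)/d}\,T^{-2/d}$ for $\nu>2$, with a logarithmic transition at $\nu=2$. Hence, without noise and at high accuracy, a test that makes losers $r$ times cheaper yields a speed-up of order only $r^{2/\nu}$ when $\nu>2$. Attaining it requires spending a constant fraction of the worst-case budget on known losers. In the noiseless case, we also show that deterministic algorithms gain at most a constant factor from the test, and that for $\nu>2$ adding a margin to the test removes this obstacle.

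## 1. Introduction

In hyperparameter tuning by *Bayesian optimization* (BO), each function evaluation is a training run, and most runs end up worse than the best one already completed, the *incumbent*. A common way to save epochs is to stop a run once it is predicted to lose (Domhan et al., 2015). Dai et al. (2019) make this prediction by *Bayesian optimal stopping* (BOS) and combine it with GP-UCB (Srinivas et al., 2010). Their algorithm, BO-BOS, has a curious feature. The verdict that a run will lose (their condition C1) does not suffice to stop it, because a second condition on posterior variances (C2) can overrule the verdict. This raises a question that survives even if BOS never errs: *does it pay to finish a run that is certain to lose, and how often?*

Existing results do not answer it. The regret bound of Dai et al. (2019) does not count epochs, and their no-regret theorem switches early stopping off after finitely many iterations. Hutter et al. (2011) fit surrogates to censored runs, and Zhang et al. (2019) use BOS decisions as cheap binary observations. Both report empirical gains. Multi-fidelity BO (Kandasamy et al., 2016) assumes that cheap evaluations approximate the objective numerically, which a verdict does not. Comparison oracles have been analyzed for strongly convex objectives (Jamieson et al., 2012) and together with value queries (Xu et al., 2020). In the latter work, comparisons match the regret bound available for values, but the two points are both free, whereas an early-stopping test compares only with the incumbent. The closest minimax result is that of Bull (2011): $T$ complete noiseless evaluations of a Matérn-$\nu$ function give regret of order $T^{-\nu/d}$.

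This paper answers the question for an ideal test whose verdict is the only information from a stopped run (Section 2). For Matérn objectives, we find the whole trade-off between runs and finished losers, of which Bull's rate is one endpoint (Section 4). Verdicts alone can exploit two derivatives of the objective. All further smoothness has to be bought by finishing losers. The trade-off is attained by a simple randomized algorithm (Section 3). In the noiseless case, we also show that deterministic algorithms need a margin in the test in order to benefit from it. For the squared exponential kernel, even a margin gives them only a bounded speed-up at high accuracy.

Several ideas in the proofs are borrowed. Our candidate points come from a functional version of the polytope approximation of Dudley (1974) and Bronshtein & Ivanov (1975), written in the coordinates of Minty (1962). Its greedy form resembles the schemes of Kamenev (1992). Using a random order to keep the number of records small follows Chan (1999). The lower bounds modify the hidden-bump arguments of Bull (2011) and Scarlett et al. (2017). Saturation at two derivatives has a classical analogue for positive linear operators (Korovkin, 1960).

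## 2. Background and Notations

### 2.1. The Objective

Let $f(x)$ be the performance of hyperparameters $x\in\mathcal X\triangleq[0,1]^d$ after all $N$ epochs. We assume that $f$ lies in the unit ball $\mathcal F$ of the *reproducing kernel Hilbert space* (RKHS) of a continuous kernel $k$ with $k(x,x)=1$, so that $|f|\le1$.

Unless stated otherwise, $k$ is a Matérn kernel of smoothness $\nu>0$. Write
$$\|F\|_{(t)}^2\triangleq\int_{\mathbb R^d}|\widehat F(\omega)|^2(1+|\omega|^2)^t\,d\omega,\qquad s\triangleq\nu+d/2 .$$
The RKHS norm of $f$ is then equivalent to the least value of $\|F\|_{(s)}$ over extensions $F$ of $f$ to $\mathbb R^d$ (Bull, 2011, Lemmas 1–3).

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $k$ and $d$. We write $B(z,\rho)$ for an open Euclidean ball, and $\|D^jg\|_\infty$ for the supremum of the operator norm of the $j$-th derivative.

### 2.2. An Ideal Early-Stopping Test

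Let $f^*_{t-1}$ be the largest value of $f$ among the runs finished before iteration $t$, with $f^*_{t-1}=-\infty$ if there are none. Iteration $t$ proceeds as follows.

1. The algorithm chooses $x_t$ and trains for $N_0$ epochs.
2. It is told whether the run is a *winner*, $f(x_t)>f^*_{t-1}$, or a *loser*, $f(x_t)\le f^*_{t-1}$.
3. It either stops the run or *finishes* it. A finished run costs $N$ epochs in total and returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$.

Winning is the event whose posterior probability BOS controls in Lemma 8 of Dai et al. (2019). A test with *margin* $\Delta\ge0$ compares $f(x_t)$ with $f^*_{t-1}+\Delta$ instead. The margin is zero unless stated otherwise.

An algorithm may be randomized and may halt adaptively, subject to some finite cap on the number of runs. It knows $k$ and $\sigma$. Its *simple regret* $S$ is $\max f$ minus the final incumbent value. For integers $0\le m\le T$ with $T\ge1$, define
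$$R(m,T)\triangleq\inf\ \sup_{f\in\mathcal F}\mathbb E[S].$$
The infimum is over algorithms that, for every $f\in\mathcal F$, start at most $T$ runs and finish at most $m$ losers in expectation.

Let $E(\varepsilon)$ be the infimum of the worst-case expected number of epochs, over algorithms whose worst-case expected regret is at most $\varepsilon$. Finally, let $r\triangleq N/N_0\ge1$.

Two length scales and one curvature scale will appear:
$$h_T\triangleq(T+1)^{-1/d},\qquad H_m\triangleq\min\Big\{1,\ \max\Big\{(m+1)^{-1/d},\ \Big(\frac{\sigma^2}{m+1}\Big)^{1/(2\nu+d)}\Big\}\Big\},$$
$$\Psi(h,H)\triangleq\Big(\int_h^{2H}u^{2\nu-5}\,du\Big)^{1/2}\qquad(h\le H).\tag{1}$$
Here $h_T$ is the spacing of $T$ evenly spread runs, and $H_m\ge h_T$ is the finest scale that $m$ finished runs resolve. The quantity $\Psi(h,H)$ measures the curvature that a function in $\mathcal F$ can carry between the two scales.

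## 3. Algorithms

### 3.1. Proximal Screening

Let $\ell\triangleq\lceil\nu\rceil$ and $K\triangleq(\ell+1)^d$. For a cube $Q$, let $I_Q$ denote polynomial interpolation of degree $\ell$ in each variable, on the $K$ nodes of an equispaced product grid in $Q$. Put $n_M\triangleq\max\{1,\lceil\sigma^2M^{2\nu}\rceil\}$.

---
**Algorithm 1** Proximal screening, with inputs $m\le T$

1. Let $M$ be the largest positive integer with $M^d(Kn_M+1)\le m/2$. Divide $\mathcal X$ into $M^d$ cubes of side $H=1/M$. If there is no such integer, set $M=H=1$ and $p_{\mathcal X}=0$, and skip line 2.
2. In each cube $Q$, finish $n_M$ runs at every node, whatever the verdicts. Let $p_Q$ interpolate the average outputs.
3. In each cube $Q$, finish one run at a maximizer of $p_Q$.
4. Set $\Psi=\Psi(h_T,H)$ and repeat $\lfloor T/2\rfloor$ times, independently:
   - Draw a cube $Q$ uniformly, an integer $j\ge0$ with probability $2^{-j-1}$, and a point $w$ uniformly from the cube $Q^+$ of side $2H$ concentric with $Q$.
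   - Start a run at $\arg\max_{x\in Q}\{p_Q(x)-2^j\Psi|x-w|^2\}$, and finish it only if it wins.
---

Ties are broken by a fixed measurable rule. To see why line 4 solves a proximal problem, suppose that it tried the points $w$ themselves. Its regret would then be the squared spacing times the curvature of $f$, which finishing more runs does not reduce. The proximal step cancels the known part $p_Q$, so that only the curvature of the error $f-p_Q$ matters.

### 3.2. Upper Confidence Bounds with Censored Runs

For $\sigma=0$ there is also a deterministic algorithm that is closer to GP-UCB. It records each stopped run as an inequality.

---
**Algorithm 2** Censored UCB, with a finite nonempty set $A\subset\mathcal X$ and a margin $\Delta>0$

1. Finish a run at each point of $A$.
2. In each later iteration $t$:
   - Let $\mathcal F_t$ consist of the $g\in\mathcal F$ that match all finished runs and satisfy $g(x_i)\le f^*_{i-1}+\Delta$ for every stopped run $i$.
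   - Choose $(g_t,x_t)$ to maximize $g(x)$ over $\mathcal F_t\times\mathcal X$.
   - Halt if $g_t(x_t)\le f^*_{t-1}+2\Delta$. Otherwise start a run at $x_t$, and finish it only if it wins with margin $\Delta$.
---

The maximum exists because $\mathcal F_t$ contains $f$ and is compact in $C(\mathcal X)$.

## 4. Theoretical Analysis

Our main result gives the value of finished losers.

**Theorem 1.** *For a Matérn kernel with any $\nu>0$, and for all $d\ge1$, $\sigma\ge0$, $T\ge1$ and $0\le m\le T$,*
$$R(m,T)\asymp h_T^2\,\Psi(h_T,H_m)\asymp\begin{cases}T^{-\nu/d}&\text{if }\nu<2,\\[2pt] T^{-2/d}\sqrt{\log(2H_m/h_T)}&\text{if }\nu=2,\\[2pt] H_m^{\nu-2}\,T^{-2/d}&\text{if }\nu>2.\end{cases}$$
*Algorithm 1 attains this rate, and finishes at most $m+3+2\log T$ runs in expectation, winners included. Moreover:*

*(a) Both guarantees for Algorithm 1 persist if the test mislabels each winner as a loser with conditional probability at most $1/2$.*

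*(b) The lower bound persists if the algorithm may choose nonnegative margins and every run discloses $\max\{f(x_t),0\}$ exactly.*

For $\nu<2$, neither $m$ nor $\sigma$ appears in the rate, so the final values of losers are worthless. For $\nu>2$, an algorithm that never finishes a loser is held to $T^{-2/d}$, however smooth the objective. Counting epochs gives the following.

**Corollary 1.** *For a Matérn kernel, $\sigma=0$ and all $\varepsilon\le\varepsilon_0(r,k,d)$,*
$$E(\varepsilon)\asymp\frac{N\varepsilon^{-d/\nu}}{G(r)},\qquad G(r)\triangleq\begin{cases}r&\text{if }\nu<2,\\ r/(\log er)^{d/4}&\text{if }\nu=2,\\ r^{2/\nu}&\text{if }\nu>2.\end{cases}$$

The numerator is the cost without early stopping, so $G(r)$ is the best possible speed-up, up to constants that do not depend on $r$. For $\nu>2$ and $\sigma=0$, Theorem 1 has two further consequences. First, always obeying the ideal test costs at least $cN_0\varepsilon^{-d/2}$ epochs, which for small $\varepsilon$ is *worse than never stopping at all*. Second, an algorithm within a constant factor of $E(\varepsilon)$ must spend a constant fraction of its worst-case budget on finishing losers. Some rule that overrules the test, as C2 does, is therefore necessary for the optimal rate. No such rule is needed for the regret merely to vanish.

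Algorithm 1 is randomized, and this cannot be avoided.

**Theorem 2.** *Take a Matérn kernel, $\sigma=0$ and zero margin. Every deterministic algorithm that finishes at most $m\ge1$ runs, winners included, has regret at least $cm^{-\nu/d}$ on some $f\in\mathcal F$. This holds however many runs it starts.*

Such an algorithm needs $cN\varepsilon^{-d/\nu}$ epochs, whatever its acquisition function. The reason is that it can be made to chase negligible improvements. A margin prevents this.

**Theorem 3.** *Let $\sigma=0$ and let $k$ be any continuous kernel. Suppose that $\eta>0$ and $H\in(0,1]$ are such that every $g$ of RKHS norm at most $2$ that vanishes on $A$ is $C^2$ and satisfies*
$$\|D^jg\|_\infty\le\eta H^{2-j}\qquad(j=0,1,2).\tag{2}$$
*Then Algorithm 2 halts with regret at most $2\Delta$. After line 1, it starts at most $C(1+\eta/\Delta)^{d/2}$ runs and finishes at most $2+\eta H^2/\Delta$ of them. For a Matérn kernel with $\nu>2$, suitable $A$ and $\Delta$ attain the order of $E(\varepsilon)$ for all $\varepsilon\le\varepsilon_0(r,k,d)$.*

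The speed-up $r^{2/\nu}$ tends to one as $\nu$ grows. The last theorem treats the limiting kernel, for deterministic algorithms only.

**Theorem 4.** *Take a squared exponential kernel and $\sigma=0$, and allow any nonnegative margins. Every deterministic algorithm that starts at most $T$ runs and finishes at most $m\ge1$ has worst-case regret at least*
$$T^{-2/d}\exp\big(-Cm^{1/d}\log 2m\big).$$
*Consequently, for $\varepsilon\le\varepsilon_0(k,d)$ and $r\le\varepsilon^{-d/4}$, the least number of epochs with which a deterministic algorithm guarantees regret $\varepsilon$ has order $N\big(\log\frac1\varepsilon/\log\log\frac1\varepsilon\big)^d$, with or without the test.*

Theorem 1 and Corollary 1 are proved in Appendix A, and Theorems 2–4 in Appendix B.

## 5. Discussion

A real learning curve can reveal more than a verdict, and BO-BOS passes the last observed accuracy to its surrogate. Theorem 1(b) shows that boundedness and monotonicity, which form Assumption 1 of Dai et al. (2019), do not make this extra information useful. Consider curves equal to $\frac{n}{4N}(1+\max\{f(x),0\})$ at epochs $n<N$, and to $\frac14(3+f(x))$ at epoch $N$. They increase within $[0,1]$, and their first epoch determines the verdict whenever $f^*_{t-1}\ge0$. The lower bound still applies to an algorithm that reads them in full.

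Our lower bounds do not apply when early epochs reliably predict the values of losers or rank losers among themselves. They show instead that for $\nu>2$ such information has a value that no improvement of the win-or-lose test can supply. All our results are worst-case statements over an RKHS ball, rather than averages over a Gaussian process prior. We count training epochs and ignore the cost of the inner maximizations.

## 6. Conclusion

For Matérn objectives and an ideal test against the incumbent, finishing losers does not improve the minimax rate below smoothness two, and improves it polynomially above. Without noise, the best speed-up at high accuracy has order $r^{\min\{1,2/\nu\}}$, with a logarithmic correction at $\nu=2$. The corresponding trade-off under a Gaussian process prior remains open here, as does the randomized case for the squared exponential kernel.

## A. Proof of Theorem 1 and Corollary 1

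Restricting the integral in (1) to $[u,2u]$ gives
$$u^{\nu-2}\le C\,\Psi(h,H)\qquad\text{for }0<u\in[h,H].\tag{3}$$

### A.1. Decomposition of the Objective

The first lemma splits the interpolation error into a part with small curvature and a uniformly small remainder.

**Lemma 1.** *Let $f\in\mathcal F$, let $Q\subseteq\mathcal X$ be a cube of side $H$, let $0<h\le H$, and put $\Psi=\Psi(h,H)$. Then $f=I_Qf+g+e$ on $Q$, where $g$ is $C^2$ and*
$$\|e\|_\infty\le C\Psi h^2,\qquad\|D^jg\|_\infty\le C\Psi H^{2-j}\quad(j=0,1,2).$$
*If $\nu>2$, this also holds with $h=0$ and $e=0$.*

*Proof.* Extend $f$ to $F$ with $\|F\|_{(s)}\le C$. Write $F=F_1+F_2+F_3$ by restricting $\widehat F$ to $|\omega|\le1/H$, to $1/H<|\omega|\le1/h$, and to $|\omega|>1/h$. By Cauchy–Schwarz and polar coordinates, a piece $F_i$ with frequencies $|\omega|\in J$ satisfies
$$\|D^jF_i\|_\infty^2\le C\int_Ju^{2j-2\nu-1}\,du .$$
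On the middle band, $u^{2j}\le H^{4-2j}u^4$ for $j\le2$, and $\int_{1/H}^{1/h}u^{3-2\nu}du\le\Psi^2$. Using also $\ell+1>\nu$ and (3), we get
$$\|D^{\ell+1}F_1\|_\infty\le CH^{\nu-\ell-1},\qquad\|D^jF_2\|_\infty\le C\Psi H^{2-j},\qquad\|F_3\|_\infty\le Ch^\nu\le C\Psi h^2 .$$

Rescaling to the unit cube shows that, on $Q$,
$$\|D^jI_Qv\|_\infty\le CH^{-j}\max_{\text{nodes}}|v|.\tag{4}$$
The operator $I_Q$ reproduces the degree-$\ell$ Taylor polynomial of $F_1$ at a point of $Q$. Taylor's theorem, (4) and (3) therefore give, for $j\le2\le\ell+1$,
$$\|D^j(F_1-I_QF_1)\|_\infty\le CH^{\nu-j}\le C\Psi H^{2-j}\quad\text{on }Q.$$
Take $e=F_3$ and $g=(F_1-I_QF_1)+F_2-I_Q(F_2+F_3)$, and bound the last term by (4). If $\nu>2$, the integrals for $F_2$ converge with $h=0$, and then $F_3=0$. ∎

### A.2. Upper Bound on $R(m,T)$

The next lemma is the reason for the proximal step. It assumes nothing about the curvature of $p$.

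**Lemma 2.** *Let $f=p+g+e$ on a cube $Q$, with $p$ continuous and $\|D^2g\|_\infty\le\eta$, where $\eta>0$. For $x^*\in Q$, put $w^*=x^*+\nabla g(x^*)/(2\eta)$. If $w\in\mathbb R^d$ and $x$ maximizes $p(x)-\eta|x-w|^2$ over $Q$, then*
$$f(x^*)-f(x)\le2\eta|w-w^*|^2+2\|e\|_\infty .$$

*Proof.* Let $u=x-x^*$. The optimality of $x$ and Taylor's theorem give, respectively,
$$p(x)-p(x^*)\ge\eta|u|^2+2\eta\,u\cdot(x^*-w),\qquad g(x)-g(x^*)\ge\nabla g(x^*)\cdot u-\tfrac\eta2|u|^2 .$$
The right-hand sides sum to $\frac\eta2|u|^2+2\eta\,u\cdot(w^*-w)$, which is at least $-2\eta|w-w^*|^2$. ∎

**Lemma 3.** *Algorithm 1 starts at most $T$ runs, finishes at most $m$ losers, and finishes at most $m+3+2\log T$ runs in expectation. It satisfies $\mathbb E[S]\le Ch_T^2\Psi(h_T,H_m)$. All of this also holds for the test in Theorem 1(a).*

*Proof.* We treat the test in (a), which includes the ideal one. Realize its errors in line 4 using independent uniform variables $U_i$, so that a winner in draw $i$ is mislabeled only if $U_i\le1/2$. Call draw $i$ *safe* if $U_i>1/2$. After a safe draw at $x$, the incumbent is at least $f(x)$.

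*Budgets.* Lines 2–3 make either at most $m/2$ runs or a single run, which is a winner. Line 4 makes $\lfloor T/2\rfloor$ runs and finishes no losers. This proves the first two claims.

Given lines 1–3, the points in line 4 are i.i.d. Draw $i$ can win only if it strictly exceeds all earlier safe draws. By symmetry, this has probability at most
$$\mathbb E\big[1/(1+\mathrm{Bin}(i-1,\tfrac12))\big]\le2/i .$$
Summing over $i$ proves the third claim.

*Scales.* The inequality in line 1 fails at $M+1$, or at $1$ if line 2 is skipped. In both cases, $m+1\le CM^d(1+\sigma^2M^{2\nu})$. Hence $H\le CH_m$, and (1) gives $\Psi\le C\Psi(h_T,H_m)$. Also $M^d\le T$, so $h_T\le H$.

*Regret.* The case $T=1$ is trivial because $S\le2$, so let $T\ge2$. Let $x^*$ maximize $f$, and let $Q$ be a cube containing it. Each averaged noise term at a node of $Q$ is Gaussian with standard deviation at most $H^\nu\le C\Psi H^2$. By Lemma 1 and (4), we can write $f=p_Q+g+e$ on $Q$, with
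$$\|e\|_\infty\le C\Psi h_T^2,\qquad\|D^jg\|_\infty\le Z\Psi H^{2-j}\quad(j=0,1,2).$$
Here $Z\ge1$ is a constant times one plus the maximum absolute value of $K$ centered Gaussians of variance at most one. Thus $\mathbb E[Z^{1+2/d}]\le C$. If line 2 is skipped, then $H=1$ and $\Psi\ge c$. We may then absorb $I_Qf$ into $g$ by (4), and the same bounds hold with $Z$ constant.

Condition on lines 1–3. The run in $Q$ in line 3 guarantees
$$S\le2Z\Psi H^2+2\|e\|_\infty.\tag{5}$$
Choose $j^*$ with $Z\le2^{j^*}<2Z$, and define $w^*$ as in Lemma 2 with $\eta=2^{j^*}\Psi$. Then $|w^*-x^*|\le H/2$, so $w^*\in Q^+$. For $\rho\le H$, the probability that a given draw is safe, selects $Q$ and $j^*$, and has $|w-w^*|\le\rho$ is at least
$$\frac12\cdot H^d\cdot\frac1{4Z}\cdot\frac{c\rho^d}{(2H)^d}\ \ge\ \frac{c'\rho^d}{Z}.$$

Let $W$ be the minimum of $H$ and of the distances $|w-w^*|$ over safe draws that select $Q$ and $j^*$. Lemma 2 and (5) give $S\le4Z\Psi W^2+2\|e\|_\infty$. The conditional expectation of $W^2$ is at most
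$$\int_0^\infty2\rho\,\exp\big(-c'\lfloor T/2\rfloor\rho^d/Z\big)\,d\rho\le CZ^{2/d}h_T^2 .$$
Averaging over $Z$ completes the proof. ∎

### A.3. Lower Bound on $R(m,T)$

An ordinary bump is detected by any verdict inside its support. We use a wide bump of which only a small cap rises above the incumbent. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ supported in $B(0,1)$, with $\chi(0)=1$.

**Lemma 4.** *For $0<h\le H\le1$, there is a function $\psi$ on $\mathbb R^d$ whose translates all restrict to members of $\mathcal F$, such that*
$$\psi=0\text{ outside }B(0,H),\qquad\psi\le0\text{ outside }B(0,h),\qquad|\psi|\le CH^\nu,\qquad\psi(0)\ge ch^2\Psi(h,H).$$

*Proof.* For the integers $j\ge0$ with $\rho_j\triangleq2^jh\le H$, put
$$u_j(x)\triangleq\rho_j^{\nu-2}(h^2-|x|^2)\,\chi(x/\rho_j).$$
Then $u_j(x)=\rho_j^\nu V_j(x/\rho_j)$, where $V_j(y)=(4^{-j}-|y|^2)\chi(y)$. The $V_j$ are uniformly bounded in each Sobolev norm, so scaling gives $\|u_j\|_{(t)}\le C\rho_j^{s-t}$ for $t=s\pm\frac12>0$. For $i\le j$, Cauchy–Schwarz yields
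$$|\langle u_i,u_j\rangle_{(s)}|\le\|u_i\|_{(s-1/2)}\|u_j\|_{(s+1/2)}\le C\,2^{-(j-i)/2}.$$
Hence $\|\sum_ja_ju_j\|_{(s)}\le C$ whenever $\sum_ja_j^2=1$.

Let $\Lambda^2=\sum_j\rho_j^{2\nu-4}$, which satisfies $\Lambda\asymp\Psi(h,H)$ by comparison with (1). Take $a_j=\rho_j^{\nu-2}/\Lambda$ and $\psi=c\sum_ja_ju_j$, with $c$ small enough for the norm condition. The support and sign conditions hold term by term. Finally, $\psi(0)=ch^2\Lambda$ and $|\psi|\le c\sum_j\rho_j^\nu\le CH^\nu$. ∎

**Lemma 5.** *$R(m,T)\ge ch_T^2\Psi(h_T,H_m)$, also under the conditions of Theorem 1(b).*

*Proof.* Apply Lemma 4 with $h=c_0h_T$ and $H=c_0H_m$, where $c_0\in(0,1)$ is chosen below. For $z\in\mathcal X$, let $f_z=\psi(\cdot-z)$. Fix an algorithm, and let $P_0$ and $P_z$ be the laws of its transcript under $f=0$ and $f=f_z$.

Under $f=0$, every run wins until one has been finished, every later run loses, and every disclosed number is zero. So at most $m+1$ runs are finished in expectation. Let $P'_z$ be the transcript law when verdicts and disclosures follow this same rule, but finished runs return $f_z(x_t)$ plus noise.

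Let $\mathcal E_z$ be the event that no run starts in $B(z,h)$ and that the first finished run, if any, lies outside $B(z,H)$. Until one of these conditions fails, the true verdicts and disclosures under $f_z$ obey the rule above. Indeed, the first finished run has value zero and no run has positive value. Thus $P_z(\mathcal E_z)=P'_z(\mathcal E_z)$. On $\mathcal E_z$, the regret under $f_z$ is at least $\psi(0)$.

We now average over $z\in\mathcal X$. By Fubini's theorem,
$$\int P_0(\mathcal E_z^c)\,dz\le T(2h)^d+(2H)^d\le2(2c_0)^d.\tag{6}$$
The experiments $P_0$ and $P'_z$ agree until a run in $B(z,H)$ is finished. Their total variation distance therefore satisfies
$$\int\mathrm{TV}(P_0,P'_z)\,dz\le(m+1)(2H)^d.\tag{7}$$
If $\sigma>0$, the chain rule gives
$$\mathrm{KL}(P_0\|P'_z)=\frac1{2\sigma^2}\,\mathbb E_0\sum_{t\text{ finished}}\psi(x_t-z)^2 .$$
By the inequalities of Pinsker and Jensen,
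$$\int\mathrm{TV}(P_0,P'_z)\,dz\le C\sqrt{(m+1)H^{2\nu+d}/\sigma^2}.\tag{8}$$

By the definition of $H_m$, either (7) is at most $(2c_0)^d$ or (8) is at most $Cc_0^{\nu+d/2}$. Choose $c_0$ so that these two quantities and (6) are each at most $1/4$. Then $\int P'_z(\mathcal E_z)\,dz\ge1/2$, so some $f_z$ has expected regret at least $\psi(0)/2$. The lemma follows because $h^2\Psi(h,H)=c_0^\nu h_T^2\Psi(h_T,H_m)$. ∎

### A.4. Putting Things Together

Theorem 1 follows from Lemmas 3 and 5 by evaluating (1).

For Corollary 1, substitution in Theorem 1 with $\sigma=0$ gives, uniformly in $r\ge1$ and $m\ge1$,
$$R(m,\lceil rm\rceil)\asymp\big(G(r)\,m\big)^{-\nu/d}.\tag{9}$$
An algorithm with at most $Nm$ expected epochs finishes at most $m$ runs and starts at most $rm$ runs in expectation. Its worst-case regret is therefore at least the left side of (9).

Conversely, Algorithm 1 with $T=\lceil rm\rceil$ attains (9). It uses at most $N_0T+N(m+3+2\log T)$ expected epochs, which is at most $CNm$ once $m\ge\log er$. Solving (9) for $m$ proves the corollary for small $\varepsilon$. ∎

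To justify the remark after the corollary, let $\nu>2$. Suppose that an algorithm attains the order of (9) with $O(Nm)$ epochs and $m'$ finished losers. Then $T=O(rm)$, and Theorem 1 gives $(m'+1)^{-(\nu-2)/d}=O(m^{-(\nu-2)/d})$. Hence $m'+1=\Omega(m)$.

## B. Proof of Theorems 2, 3 and 4

### B.1. Proof of Theorem 2

Let $T$ be the algorithm's cap on runs. Choose $m+1$ disjoint balls $B(z_i,2H)$ with centers in $\mathcal X$ and $H=cm^{-1/d}\le1$. We answer the algorithm adaptively and construct $f$ afterwards.

Each ball starts *free* and carries an interval $(a_i,b_i)=(H,2H)$, which will be halved at most $T$ times. For each of the finitely many possible intervals, fix a smooth cutoff $\phi_i$ with values in $[0,1]$. It equals $1$ for $|x-z_i|\le a_i$ and $0$ for $|x-z_i|\ge b_i$. Choose $\delta>0$ so small that $(m+1)^2\delta$ times the RKHS norm of any of these cutoffs is at most $1/2$.

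Outside the balls, set $f=0$. Runs there, and runs in balls where $f$ is already fixed, are answered truthfully. For a run at $x$ in a free ball $i$, first replace $(a_i,b_i)$ by an open half of it that does not contain $|x-z_i|$. Then answer as follows.

- If $|x-z_i|\ge b_i$, answer according to $f(x)=0$.
- If $|x-z_i|\le a_i$, declare a winner. If the algorithm finishes this run, fix $f=j\delta\phi_i$ on the ball, where it is the $j$-th ball to be fixed, and return $j\delta$.

End the game when the algorithm halts or attempts to finish run number $m+1$. At least one ball is still free. Put $f=(m+1)\delta\phi_i$ on each free ball, and on one of them add $c_1H^\nu\chi((x-z_i)/H)$. By scaling, this last term has RKHS norm at most $1/2$ for a small constant $c_1$. So $f\in\mathcal F$.

All answers are correct for $f$. The $b_i$ only decrease, so the points assigned value zero keep that value. The $a_i$ only increase, so each run declared a winner by the second rule stays in the region where $\phi_i=1$. If $j$ balls were fixed at the time of that run, its value is at least $(j+1)\delta$, while the incumbent was at most $j\delta$.

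The transcript is thus the algorithm's true transcript on $f$, and so the game ended with the algorithm halting. Its incumbent is at most $m\delta$, whereas $\max f\ge(m+1)\delta+c_1H^\nu$. ∎

### B.2. Proof of Theorem 3

Since $f\in\mathcal F_t$, we have $g_t(x_t)\ge\max f$. The regret on halting is therefore at most $2\Delta$. Each error $e_t\triangleq g_t-f$ vanishes on $A$ and has norm at most $2$, so it satisfies (2).

*Number of runs.* Let $i<t$ be two runs started in line 2. Whether run $i$ was stopped or finished, $g_t(x_i)\le f^*_{t-1}+\Delta$. Since the algorithm did not halt, $g_t(x_t)-g_t(x_i)>\Delta$. Also $g_i(x_i)-g_i(x_t)\ge0$. When these two inequalities are added, $f$ cancels. Put
$$u=x_t-x_i,\qquad v_t=\nabla e_t(x_t),\qquad w_t=x_t+v_t/(2\eta).$$
Taylor's theorem then gives
$$\Delta<[e_t(x_t)-e_t(x_i)]+[e_i(x_i)-e_i(x_t)]\le(v_t-v_i)\cdot u+\eta|u|^2\le\eta|w_t-w_i|^2 .$$
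So the points $w_t$ are $\sqrt{\Delta/\eta}$-separated. By (2) they lie in $[-\frac12,\frac32]^d$, and hence there are at most $C(1+\eta/\Delta)^{d/2}$ of them.

*Number of finished runs.* The first run of line 2 has value at least $\max f-\eta H^2$ by (2). After it, the incumbent is at least $\max f-\eta H^2-\Delta$. Each later finished run raises the incumbent by more than $\Delta$. This gives the bound $2+\eta H^2/\Delta$.

*Matérn kernels with $\nu>2$.* Take $\Delta=\varepsilon/2$, $M=\lceil(\varepsilon r^{2/d})^{-1/\nu}\rceil$ and $H=1/M$. Let $A$ consist of the nodes of the $M^d$ cubes of side $H$. Lemma 1 with $h=0$ gives (2) with $\eta=CH^{\nu-2}$, so $\eta H^2/\Delta\le Cr^{2/d}$.

The algorithm then starts at most $CrM^d$ runs and finishes at most $C(M^d+r^{2/d})$. For small $\varepsilon$, this costs at most $CNM^d\le CN\varepsilon^{-d/\nu}r^{-2/\nu}$ epochs. By Theorem 1(b), this order is optimal even among algorithms with margins. ∎

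### B.3. Proof of Theorem 4

Let $k(x,x')=\exp(-|x-x'|^2/2\lambda^2)$. Expanding $\exp(x\cdot x'/\lambda^2)$ shows that, for a polynomial $P=\sum_\alpha P_\alpha x^\alpha$, the function $e^{-|x|^2/2\lambda^2}P(x)$ has squared RKHS norm at most $\sum_\alpha\alpha!\,\lambda^{2|\alpha|}P_\alpha^2$.

Run the algorithm on $f=0$, and let $L=\lceil m^{1/d}\rceil$. Since $(L+1)^d>m$, some polynomial $q$ of degree at most $L$ in each variable vanishes at all finished points and has $\max_{\mathcal X}|q|=1$. Markov's inequality for polynomials gives $|\partial_iq|\le2L^2$ on $\mathcal X$. Hence $|q|\ge1/2$ on a subcube of side $1/(4dL^2)$. By the pigeonhole principle, this subcube contains a ball $B(z,\rho)$ with $\rho\ge cL^{-2}T^{-1/d}$ in which no run was started. Put
$$P(x)=q(x)^2\,(\rho^2-|x-z|^2).$$

This polynomial has degree at most $2L+2$ in each variable, and $|P|\le d$ on $\mathcal X$. Iterating Markov's inequality bounds every $|\alpha!P_\alpha|=|\partial^\alpha P(0)|$ by $\exp(CL\log2L)$. So, for a larger constant $C'$,
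$$f(x)=\exp(-C'L\log2L)\,e^{-|x|^2/2\lambda^2}P(x)$$
belongs to $\mathcal F$. It vanishes at the finished points and is nonpositive at all started points, so it produces the same transcript as the zero function. The regret is at least $f(z)\ge c\rho^2\exp(-C'L\log2L)$, which proves the first claim.

Now suppose that at most $Nm$ epochs guarantee regret $\varepsilon$. Then $T\le rm$, so
$$\log\tfrac1\varepsilon\le Cm^{1/d}\log2m+\tfrac2d\log(rm).$$
If $r\le\varepsilon^{-d/4}$, then $\frac2d\log r\le\frac12\log\frac1\varepsilon$. This forces $m\ge c\big(\log\frac1\varepsilon/\log\log\frac1\varepsilon\big)^d$.

For the converse we use Theorem 11.22 of Wendland (2005). For the squared exponential kernel on a cube, it states that kernel interpolation at points of sufficiently small fill distance $h$ has uniform error at most $\exp(-c|\log h|/h)$ on $\mathcal F$. Finish runs on a grid with $1/h=C\log\frac1\varepsilon/\log\log\frac1\varepsilon$, and then one more at a maximizer of the interpolant. This gives regret at most $\varepsilon$ without using the test. ∎
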